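\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\d}{\mathrm{d}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\EIG}{EIG}
\DeclareMathOperator{\iSNR}{iSNR}
\DeclareMathOperator{\cSNR}{cSNR}
\DeclareMathOperator*{\argmax}{arg\,max}

\begin{document}

\title{Certified experimental design from small ensembles:\\ a finite-sample maximum entropy inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Signal-to-noise ratio (SNR) bounds certify the Expected Information Gain (EIG) of a nonlinear Bayesian design through covariance and Fisher information matrices. In practice the covariances are estimated from an ensemble of forward solves, and without tail assumptions no ensemble size makes these estimates accurate. We show that the sampled bounds remain valid nonetheless. For any random vector in $\R^m$ with finite variance and any $N>m$, the Gaussian entropy estimator built from $N$ samples is, in expectation, an upper bound on the entropy, up to an explicit correction that is asymptotically optimal within a factor of two. Hence $m+1$ pairs of solves already certify a design with $m$ observations, and the result can be much tighter than with the exact covariance. We then select one of $K$ designs from $n$ solves. Maximizing the SNR of the pooled sample covariance can lose about $\frac12\ln K$ for every $n$. Averaging the SNR over small ensembles instead recovers the quasi-optimality guarantee of the exact matrices up to $\sqrt{x}+O(x)$, where $x=m\ln K/n$, for every prior and forward model with finite output variance. Both terms are minimax optimal, and so is the leading constant.
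\end{abstract}

\section{Introduction}

Bayesian experimental design chooses which part $W^\top Y$ of an observable vector $Y\in\R^p$ to measure in order to learn about a parameter $\theta$. A design $W\in\R^{p\times m}$ is usually scored by its Expected Information Gain \cite{lindley,huan},
\[
 \EIG(W)=h(W^\top Y)-h(W^\top Y|\theta),
\]
where $h$ is the differential entropy. Outside the linear-Gaussian setting this quantity is expensive to compute, which has motivated bounds that depend on a few matrices only \cite{cui,maio,dvz}. In particular, Doumbouya, Vidard and Zahm \cite{dvz} prove
\begin{equation}\label{eq:dvz}
 \iSNR(W):=\frac12\ln\frac{|W^\top\Sigma_\mathrm{signal}W|}{|W^\top\Sigma_{Y|\theta}W|}
 \le \EIG(W)\le
 \frac12\ln\frac{|W^\top\Sigma_{Y}W|}{|W^\top\Sigma_\mathrm{noise}W|}=:\cSNR(W),
\end{equation}
where $\Sigma_Y=\Cov(Y)$, $\Sigma_{Y|\theta}=\E[\Cov(Y|\theta)]$, and the other two matrices are lower bounds on inverse Fisher information matrices. They deduce that maximizing an SNR gives a quasi-optimal design.

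These statements concern exact covariances. The computations in \cite{dvz} use $10^4$ samples and neglect the sampling error. For a general nonlinear model, no sample size justifies this step, because most of the variance may come from events that the ensemble never meets \cite{bahadur}. Sample log-determinants are moreover biased downward, which is the unsafe direction on both sides of \eqref{eq:dvz}. Results on covariance estimation such as \cite{sv} require control of higher moments, which is seldom available for the output of a simulator. We therefore ask: \emph{what do the SNR bounds certify when the covariances come from a finite ensemble, and how many forward solves does their guarantee cost?}

In this work, we show that the covariance need not be estimated accurately: the variance that an ensemble misses carries almost no entropy. Our main result is that, for independent copies $X_1,\dots,X_N$ of a random vector $X\in\R^m$ and any $N>m$,
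\[
 h(X)\le\frac12\,\E\ln\Big|\frac{2\pi e}{N}\sum_{i=1}^N X_iX_i^\top\Big|+b_{N,m}+\delta_{N,m}.
\]
Here $b_{N,m}$ is the classical bias correction for Gaussian samples \cite{ahmed,cai}, and $\delta_{N,m}\le m(m+2)/(N-m)^2$ is the entire price of dropping the Gaussian assumption. Jensen's inequality and $N\to\infty$ give back Shannon's maximum entropy theorem. We deduce a version of \eqref{eq:dvz} for sampled covariances, and a selection rule whose sample complexity is minimax optimal.

The closest inequality we know of is the logarithmic Hardy--Littlewood--Sobolev inequality \cite{carlenloss,beckner}, which bounds $h(X)$ in terms of $\E\ln\|X_1-X_2\|$ and has heavy-tailed extremals. Its determinantal relatives \cite{gressman,valdimarsson,chen} involve a single simplex, that is, an ensemble of minimal size. For general $N$, Paouris and Pivovarov \cite{pp} bound random volumes from below in terms of the supremum of the density $f$. This controls $-\ln\|f\|_\infty$, which is smaller than $h(X)$, already by $m/2$ for Gaussians. Other distribution-free upper bounds on the entropy are one-dimensional and need a known support \cite{destefano}, or score a fitted density on fresh samples \cite{foster}. Our proof starts from the rearrangement inequality used in \cite{pp}. It continues with a radial transport argument in the spirit of \cite{mccann,calvez}, which closes exactly because Gaussian leverage scores follow a Beta law. The selection rule borrows from Catoni \cite{catoni} the idea that a logarithm turns a second moment into an exponential moment.

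Section \ref{sec:main} states the entropy inequality, the resulting bounds on the EIG and their sharpness. Section \ref{sec:design} treats the selection of a design. The longer proofs are given in the appendices.

\section{Problem statement and main results}\label{sec:main}

We work in the setting of \cite{dvz}. The vector $Y$ has a finite second moment and smooth conditional densities given $\theta$. The positive definite matrices $\Sigma_\mathrm{signal}$ and $\Sigma_\mathrm{noise}$ satisfy
\[
 \Sigma_\mathrm{signal}^{-1}\succeq\mathcal I_Y:=\E[(\nabla_Y\ln\pi_Y)^{\otimes2}],
 \qquad
 \Sigma_\mathrm{noise}^{-1}\succeq\E[(\nabla_Y\ln\pi_{Y|\theta})^{\otimes2}],
\]
where $v^{\otimes2}=vv^\top$. We take these two matrices as given. In the \emph{standard setting} $Y=G(\theta)+\varepsilon$, with independent noise $\varepsilon\sim\mathcal N(0,\Sigma_\mathrm{obs})$, we take $\Sigma_\mathrm{noise}=\Sigma_{Y|\theta}=\Sigma_\mathrm{obs}$. All designs have rank $m$.

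We use two facts from \cite{dvz}. Their Lemmas 1 and 2 give
\begin{equation}\label{eq:fisher}
 h(W^\top Y)\ge\tfrac12\ln|2\pi e\,W^\top\Sigma_\mathrm{signal}W|,
 \qquad
 h(W^\top Y|\theta)\ge\tfrac12\ln|2\pi e\,W^\top\Sigma_\mathrm{noise}W|.
\end{equation}
The proof of their Proposition 1 gives, for every $W$,
\begin{equation}\label{eq:Delta}
 \cSNR(W)-\iSNR(W)\le\Delta_m:=\frac12\sum_{i=1}^m(\ln\alpha_i+\ln\beta_i),
\end{equation}
where $\alpha_i$ and $\beta_i$ are the generalized eigenvalues of $(\Sigma_Y,\Sigma_\mathrm{signal})$ and $(\Sigma_{Y|\theta},\Sigma_\mathrm{noise})$ in decreasing order. With exact matrices, a maximizer of either SNR is thus within $\Delta_m$ of the optimal EIG.

Let $\psi$ be the digamma function and set
\begin{align*}
 b_{N,m}&=\frac12\sum_{j=0}^{m-1}\Big(\ln\frac N2-\psi\Big(\frac{N-j}2\Big)\Big)\le\frac{m(m+3)}{4(N-m)},\\
 \delta_{N,m}&=\psi\Big(\frac N2\Big)-\psi\Big(\frac{N-m}2\Big)-\frac mN\le\frac{m(m+2)}{(N-m)^2}.
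\end{align*}
The two estimates follow from $\ln y-\psi(y)\le1/y$ and $\psi'(y)\le1/y+1/y^2$. Throughout, $C$ denotes a universal constant whose value may change.

\begin{theorem}[Main result]\label{th:main}
Let $X\in\R^m$ have a density, with $\E\|X\|^2<\infty$ and $h(X)>-\infty$. Let $X_1,\dots,X_N$ be independent copies of $X$ with empirical mean $\bar X$, and let $S_N=\sum_iX_i^{\otimes2}$ and $\bar S_N=\sum_i(X_i-\bar X)^{\otimes2}$. If $N>m$, then
\begin{equation}\label{eq:main}
 h(X)\le\frac12\,\E\ln\Big|\frac{2\pi e}{N}S_N\Big|+b_{N,m}+\delta_{N,m}.
\end{equation}
If $N\ge8m$, then also
\begin{equation}\label{eq:centered}
 h(X)\le\frac12\,\E\ln\Big|\frac{2\pi e}{N-1}\bar S_N\Big|+b_{N-1,m}+C\frac{m^2}{N^2}.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

For centered Gaussian $X$, both inequalities become equalities once their last term is removed \cite{ahmed,cai}.

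To apply the theorem, consider the average $\frac1{2N}\sum_{i=1}^N(Y^{(i)}-Y'^{(i)})^{\otimes2}$ over independent pairs of copies of $Y$. We call it $\widehat\Sigma_Y$ when the two members of each pair are independent. We call it $\widehat\Sigma_{Y|\theta}$ when they share the same $\theta^{(i)}$ and are conditionally independent given it.

\begin{corollary}[Ensemble bounds]\label{cor:bounds}
Let $N>m$ and $\epsilon_{N,m}=b_{N,m}+\delta_{N,m}$. For every design $W$,
\begin{equation}\label{eq:ensemble}
 \E\Big[\frac12\ln\frac{|W^\top\Sigma_\mathrm{signal}W|}{|W^\top\widehat\Sigma_{Y|\theta}W|}\Big]-\epsilon_{N,m}
 \le\EIG(W)\le
 \E\Big[\frac12\ln\frac{|W^\top\widehat\Sigma_YW|}{|W^\top\Sigma_\mathrm{noise}W|}\Big]+\epsilon_{N,m}.
\end{equation}
Neither bound is looser than its counterpart in \eqref{eq:dvz} by more than $\epsilon_{N,m}$. If $Y=G(\eta)+\varepsilon$ with $\varepsilon\sim\mathcal N(0,\Sigma_\mathrm{obs})$ independent of $(\eta,\theta)$, the same holds for the estimators of \cite[Section 3.1]{dvz}, which have the form
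\begin{equation}\label{eq:dvzest}
 \Sigma_\mathrm{obs}+\frac1{2N}\sum_{i=1}^N\big(G(\eta^{(i)})-G(\eta'^{(i)})\big)^{\otimes2}.
\end{equation}
\end{corollary}
\begin{proof}
Let $X=W^\top(Y-Y')/\sqrt2$. The entropy power inequality \cite{cover} gives $h(X)\ge h(W^\top Y)$ for independent pairs, and $h(X)\ge h(X|\theta)\ge h(W^\top Y|\theta)$ for conditionally independent pairs. Combining \eqref{eq:main} with \eqref{eq:fisher} yields \eqref{eq:ensemble}. The other claims follow from the concavity of $\ln|\cdot|$, because all the estimators are unbiased and \eqref{eq:dvzest} is obtained by averaging over the noise.
\end{proof}

The correction per observation is of order $m/N$, whatever the number $p$ of candidates. Each expectation in \eqref{eq:ensemble} is estimated without bias by averaging over independent ensembles, and the same ensembles serve all designs.

The next proposition shows that $N>m$ is needed in \eqref{eq:main}, and that $\delta_{N,m}$ is asymptotically twice the best possible correction.

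\begin{proposition}[Optimal correction]\label{prop:sharp}
Let $\delta^\star_{N,m}$ be the smallest constant that can replace $\delta_{N,m}$ in \eqref{eq:main}. Then $\delta^\star_{m,m}=\infty$. If $m\to\infty$ and $m/N\to\gamma_0\in(0,1)$, then
\[
 \lim\delta^\star_{N,m}=\frac12\Big(\ln\frac1{1-\gamma_0}-\gamma_0\Big)=\frac12\lim\delta_{N,m}.
\]
\end{proposition}
\begin{proof}
See Appendix \ref{app:sharp}.
\end{proof}

For instance, with $N=2m$ and $m$ large, the Gaussian estimator never underestimates the entropy by more than $0.1$ nat in expectation, over all $m$ coordinates together. A small ensemble can even give a better bound than an infinite one.

\begin{proposition}[Comparison with the exact covariance]\label{prop:tighter}
Let $H_N(X)$ denote the right-hand side of \eqref{eq:main}.
\begin{enumerate}
\item[(i)] Let $X$ be centered, with covariance $\Sigma$, finite sixth moment and excess kurtosis $\kappa=\E[(X^\top\Sigma^{-1}X)^2]-m(m+2)$. As $N\to\infty$,
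\[
 H_N(X)\le\tfrac12\ln|2\pi e\Sigma|-\frac{\kappa}{4N}+O(N^{-2}).
\]
\item[(ii)] Let $Y|\theta\sim\mathcal N(G(\theta),\rho\,\Sigma_\mathrm{obs})$ for a scalar $\rho=\rho(\theta)>0$, and let $X=W^\top(Y-Y')/\sqrt2$ for a conditionally independent pair. Then
\begin{align*}
 \tfrac12\ln|2\pi e\,W^\top\Sigma_{Y|\theta}W|-h(W^\top Y|\theta)&=\tfrac m2(\ln\E\rho-\E\ln\rho),\\
 H_{m+1}(X)-h(W^\top Y|\theta)&\le\tfrac12(\ln\E\rho^{-1}+\E\ln\rho)+\ln(m+1)+1.
\end{align*}
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix \ref{app:tighter}.
\end{proof}

Thus \eqref{eq:main} is strictly sharper than Shannon's bound for large finite $N$ whenever $\kappa>0$. When the noise level depends on $\theta$, the smallest admissible ensemble reduces the slack caused by $\Sigma_{Y|\theta}$ from order $m$ to order $\ln m$.

\begin{remark}[Conditional versions fail]\label{rmk:cons}
The conservative lower bound of \cite{dvz} reads $\EIG(I_p)-\EIG(W)\le\cSNR(I_p)-\cSNR(W)$. No additive correction makes it valid with \eqref{eq:dvzest} in place of $\Sigma_Y$. Take the standard setting with $p=2$, $W=e_1$ and $\Sigma_\mathrm{obs}=I_2$. Let $G(\theta)$ equal $(L^2Z_1,LZ_2)$ with probability $u$ and $0$ otherwise, where $Z$ is standard Gaussian. As $L\to\infty$, the left-hand side is $u\ln L+O(1)$. If at most one of the $2N$ draws is nonzero, the sampled right-hand side has conditional mean $O(1)$. Its mean is therefore at most $2N^2u^2\ln L+O(1)$, which is too small when $u<1/(2N^2)$.
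\end{remark}

\section{Selecting a design from samples}\label{sec:design}

Let $\mathcal K$ be a family of $K\ge2$ designs. For a design $\widehat W\in\mathcal K$ chosen from samples, define the \emph{excess regret}
\[
 \mathcal E=\max_{W\in\mathcal K}\EIG(W)-\Delta_m-\E[\EIG(\widehat W)].
\]
Exact matrices achieve $\mathcal E\le0$, so $\mathcal E$ measures how much of the quasi-optimality guarantee is lost to sampling. The rules below do not use $\Sigma_\mathrm{signal}$. We therefore evaluate $\Delta_m$ with the best choice $\Sigma_\mathrm{signal}=\mathcal I_Y^{-1}$.

\subsection{Pooled ensembles}

The procedure of \cite{dvz} pools all the samples into one covariance matrix. Its worst-case behavior does not improve with the number of samples.

\begin{proposition}[Failure of pooling]\label{prop:pool}
In the standard setting, let $m=1$ and $\mathcal K=\{e_1,\dots,e_K\}$. Let $\widehat W$ maximize $\cSNR$ with \eqref{eq:dvzest} in place of $\Sigma_Y$. For every $N$ there is a model with $\Delta_1\le\frac12\ln2$ and $\mathcal E\ge(\frac12-o(1))\ln K$, where $o(1)\to0$ as $K\to\infty$ uniformly in $N$.
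\end{proposition}
\begin{proof}
See Appendix \ref{app:pool}.
\end{proof}

\subsection{Batched ensembles}

The remedy is to take logarithms before averaging. Given $n$ independent copies of $Y$, set
\[
 x=\frac{m\ln K}{n},\qquad N=\max\{8m,\lceil m/\sqrt x\,\rceil\},\qquad R=\lfloor n/N\rfloor .
\]
Form $R$ disjoint batches of size $N$, let $\widehat\Sigma_r$ be the usual sample covariance of batch $r$, and choose
\begin{equation}\label{eq:rule}
 \widehat W\in\argmax_{W\in\mathcal K}~\frac1R\sum_{r=1}^R\frac12\ln\frac{|W^\top\widehat\Sigma_rW|}{|W^\top\Sigma_\mathrm{noise}W|}.
\end{equation}
This takes $n$ forward solves, to which simulated noise is added, and no $p\times p$ sample covariance has to be formed.

\begin{theorem}[Quasi-optimality from $n$ solves]\label{th:design}
If $n\ge16m$, then for every model the design \eqref{eq:rule} satisfies
\[
 \E[\EIG(\widehat W)]\ge\max_{W\in\mathcal K}\EIG(W)-\Delta_m-\sqrt{\frac{m\ln K}n}-C\,\frac{m\ln K}n .
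\]
\end{theorem}
\begin{proof}
See Appendix \ref{app:design}.
\end{proof}

For $m$ point observations among $p$ candidates, the leading term is at most $m\sqrt{\ln(ep/m)/n}$. The objective in \eqref{eq:rule} need not be close to either $\cSNR$ or $\EIG$. The proof only uses that, after a shift common to all designs, it lies approximately between them.

\subsection{Minimax optimality}

We now show that no rule improves on Theorem \ref{th:design}. Consider the standard setting with $p=Km$, where the $K$ designs observe disjoint blocks of $m$ coordinates. A \emph{rule} is any randomized function of $\Sigma_\mathrm{obs}$ and of $n$ independent copies of $G(\theta)$.

\begin{proposition}[Lower bound]\label{prop:lower}
There are universal constants $c,K_0>0$ such that, if $K\ge K_0$ and $n\ge\ln K$, every rule has $\mathcal E\ge c(\sqrt x+x)$ on some model. If $K\to\infty$ and $x\to0$, every rule has $\mathcal E\ge(1-o(1))\sqrt x$ on some linear-Gaussian model.
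\end{proposition}
\begin{proof}
See Appendix \ref{app:lower}.
\end{proof}

When $K$ is large and $n\gg m\ln K$, arbitrary nonlinear models thus cost no more samples than linear-Gaussian ones, even in the leading constant. The term $x$ is forced by a non-Gaussian construction.

\section{Conclusion}

The SNR bounds \eqref{eq:dvz} remain valid for ensembles that are far too small to estimate a covariance. The required correction is the Gaussian one plus a term of order $m^2/N^2$. For selecting a design, the SNR should be averaged over batches, which attains the minimax rate without any tail assumption.

Our guarantees hold in expectation over the samples. They do not cover the sampling error in the Fisher-type matrices, although the upper bound in \eqref{eq:ensemble} and the rule \eqref{eq:rule} need no such estimate in the standard setting. We also leave open whether the term $m\ln K/n$ is necessary for the particular family of all $m$-subsets of point observations.

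\appendix

\section{Rearrangement and radial transport}

Let $X$ be as in Theorem \ref{th:main}, let $N>m$ and write $\gamma=m/N$. Let $X^*$ have as density $f$ the symmetric decreasing rearrangement of the density of $X$. Then $h(X^*)=h(X)$ and $\E\|X^*\|^2\le\E\|X\|^2$.

\begin{lemma}\label{lem:rearr}
Replacing $X$ by $X^*$ increases neither $\E\ln|S_N|$ nor $\E\ln|\bar S_N|$.
\end{lemma}
\begin{proof}
A function $\Phi:(\R^m)^N\to\R_+$ is called Steiner convex if $t\mapsto\Phi(y_1+t_1e,\dots,y_N+t_Ne)$ is even and quasi-convex on $\R^N$ for every unit vector $e$ and all $y_i\perp e$. For such a function, Christ's form of the Rogers--Brascamp--Lieb--Luttinger inequality states that $\Phi(X_1,\dots,X_N)$ stochastically dominates $\Phi(X_1^*,\dots,X_N^*)$, see \cite[Corollary 3.9]{pp}.

Let $\mathbf X$ be the $N\times m$ matrix of samples. Both determinants have the form $|\mathbf X^\top\Pi\mathbf X|$ for an orthogonal projector $\Pi$. After a rotation we may take $e=e_1$ and write $\mathbf X=[t,\mathbf Y]$. Then
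\[
 |\mathbf X^\top\Pi\mathbf X|=|\mathbf Y^\top\Pi\mathbf Y|\;\mathrm{dist}\big(\Pi t,\mathrm{range}(\Pi\mathbf Y)\big)^2
\]
is a nonnegative quadratic form in $t$, so it is even and convex.
\end{proof}

Let $U_i$ be uniform on the unit sphere of $\R^m$ and let $V_i$ be copies of an integrable real variable $V$, all independent. Define
\[
 \Psi(V)=\frac12\,\E\ln\Big|\sum_{i=1}^Ne^{V_i}U_i^{\otimes2}\Big|-\frac m2\E V,\qquad F(V)=h(V)-\Psi(V).
\]
Both functionals are unchanged when a constant is added to $V$. By the Cauchy--Binet formula, $v\mapsto\ln|\sum_ie^{v_i}U_i^{\otimes2}|$ is the logarithm of a sum of exponentials of affine functions, hence convex. Its partial derivatives are the leverage scores
\[
 \ell_i=e^{v_i}U_i^\top\Big(\sum_je^{v_j}U_j^{\otimes2}\Big)^{-1}U_i\in[0,1],\qquad\sum_i\ell_i=m.
\]
In particular this function is Lipschitz. Let $V^0=\ln\|Z\|^2$ with $Z\sim\mathcal N(0,I_m)$. Since $\Psi(V^0)$ is finite, so is every $\Psi(V)$.

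For a radial vector $X=e^{V/2}U$, polar coordinates give $h(X)=h(V)+\frac m2\E V+c_m$, with $c_m$ depending on $m$ only. Comparing with the Gaussian equality case, we obtain
\begin{equation}\label{eq:radial}
 h(X)-\frac12\,\E\ln\Big|\frac{2\pi e}NS_N\Big|-b_{N,m}=F(V)-F(V^0).
\end{equation}

\begin{lemma}\label{lem:tangent}
Let $\widetilde V$ be $V^0$ or a nondegenerate Gaussian variable, and let $\ell_1$ be evaluated at $(\widetilde V_1,\dots,\widetilde V_N)$. Suppose that a random variable $\tau>0$ satisfies
\begin{equation}\label{eq:stein}
 \frac N2\,\E[(\ell_1-\gamma)k(\widetilde V_1)]=\E[\tau\,k'(\widetilde V_1)]
\end{equation}
for every increasing, locally Lipschitz $k$ with $\E|k(\widetilde V)|<\infty$. Then $V=\ln\|X^*\|^2$ is integrable and
\[
 F(V)-F(\widetilde V)\le\E[\tau-1-\ln\tau].
\]
\end{lemma}
\begin{proof}
The positive part of $V$ is integrable because $\E\|X^*\|^2<\infty$. For the negative part, integrate Young's inequality $f(y)\ln\|y\|^{-1/2}\le f(y)\ln f(y)+\|y\|^{-1/2}$ over the unit ball.

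The density of $V$ is proportional to $e^{mv/2}f(e^{v/2}e_1)$. As $f$ is radially nonincreasing, this density lives on an interval and is locally bounded above and below in its interior. Hence the increasing map $T$ with $T(\widetilde V)\sim V$ is locally Lipschitz, and a change of variables gives $h(V)-h(\widetilde V)=\E\ln T'(\widetilde V_1)$. Convexity, exchangeability and \eqref{eq:stein}, applied to $T$ and to the identity, give
\[
 \Psi(V)-\Psi(\widetilde V)\ge\frac N2\,\E\big[(\ell_1-\gamma)(T(\widetilde V_1)-\widetilde V_1)\big]=\E\big[\tau(T'(\widetilde V_1)-1)\big].
\]
We conclude with the inequality $\ln y-\tau(y-1)\le\tau-1-\ln\tau$, valid for all $y>0$.
\end{proof}

\section{Proof of Theorem \ref{th:main}}\label{app:main}

By Lemma \ref{lem:rearr} we may assume that $X=X^*$.

\paragraph{Proof of \eqref{eq:main}.}
We apply Lemma \ref{lem:tangent} with $\widetilde V=V^0$, so that the vectors $Z_i=e^{V_i^0/2}U_i$ are standard Gaussian. Let
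\[
 s=\|Z_1\|^2,\qquad t=\frac{\|Z_1\|^2}{Z_1^\top(\sum_{j\ge2}Z_j^{\otimes2})^{-1}Z_1}.
\]
The variable $t$ is $\chi^2_{N-m}$ and independent of $Z_1$ \cite[Theorem 3.2.12]{muirhead}. The Sherman--Morrison formula gives $\ell_1=s/(s+t)$. Hence $\ell_1$ has the $\mathrm{Beta}(\frac m2,\frac{N-m}2)$ law, it is independent of $s+t$, and $V_1^0=\ln\ell_1+\ln(s+t)$.

The density $q$ of $\ell_1$ satisfies $(y(1-y)q(y))'=-\frac N2(y-\gamma)q(y)$, and $y(1-y)q(y)$ vanishes at $0$ and $1$. Let $g$ be increasing and locally Lipschitz on $(0,1)$, with $\E|g(\ell_1)|<\infty$. Writing $g(\ell_1)-g(\gamma)=\int_\gamma^{\ell_1}g'$ and using Tonelli's theorem, we get
\[
 \frac N2\,\E[(\ell_1-\gamma)g(\ell_1)]=\E[\ell_1(1-\ell_1)g'(\ell_1)].
\]
Conditionally on $s+t$, take $g(y)=k(\ln y+\ln(s+t))$. This proves \eqref{eq:stein} with $\tau=1-\ell_1$. Therefore
\[
 F(V)-F(V^0)\le\E[-\ln(1-\ell_1)-\ell_1]=\delta_{N,m},
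\]
which is \eqref{eq:main} in view of \eqref{eq:radial}.

\paragraph{Proof of \eqref{eq:centered}.}
Let $P$ be the orthogonal projector onto the range of $\mathbf X$, and let $\mathbf 1=(1,\dots,1)^\top$. Then $|\bar S_N|=(1-\zeta)|S_N|$ with $\zeta=\mathbf 1^\top P\mathbf 1/N$. We claim that
\begin{equation}\label{eq:zeta}
 \E[-\ln(1-\zeta)]\le\gamma+C\gamma^2.
\end{equation}

Since $X$ is symmetric, $N\zeta$ has the law of $\sigma^\top P\sigma$, where $\sigma$ is an independent vector of uniform signs. Hence $\E\zeta=\gamma$ and $\E\zeta^2\le m(m+2)/N^2$. With an independent $g\sim\mathcal N(0,I_N)$,
\[
 \E e^{\sigma^\top P\sigma/4}=\E e^{\sigma^\top Pg/\sqrt2}\le\E e^{\|Pg\|^2/4}=2^{m/2}.
\]
As $N\ge8m$, this gives $\P(\zeta>\frac12)\le e^{-N/16}$.

It remains to control $\zeta$ near $1$. Let $r=(I-P)\mathbf 1$ be the residual in the least-squares problem $\min_w\|\mathbf 1-\mathbf Xw\|$, so that $\|r\|^2=N(1-\zeta)$. Let $w_j$ solve the same problem without row $j$, and let $a_j=1-w_j^\top X_j$. The leave-one-out formula gives $r_j=(1-P_{jj})a_j$, and the Cauchy--Schwarz inequality gives $r_j^2\le(1-P_{jj})\|r\|^2$. Some $j$ has $P_{jj}\le\gamma\le\frac12$, so
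\[
 1-\zeta\ge\frac1{2N}\min_ja_j^2.
\]
Given the other rows, $w_j^\top X_j$ is zero or has an even unimodal density. In both cases $\P(|a_j|\le y)\le y$ for all $y>0$. Therefore $\P(-\ln(1-\zeta)>y)\le N\sqrt{2N}e^{-y/2}$, and $\ln(1-\zeta)$ has $L^2$ norm at most $C\ln N$. Using $-\ln(1-\zeta)\le\zeta+\zeta^2$ on $\{\zeta\le\frac12\}$ and the Cauchy--Schwarz inequality elsewhere, we find
\[
 \E[-\ln(1-\zeta)]\le\gamma+3\gamma^2+Ce^{-N/32}\ln N.
\]
This proves \eqref{eq:zeta}, since $\gamma\ge1/N$.

Finally, the definitions give
\[
 b_{N-1,m}-\tfrac m2\ln(N-1)=b_{N,m}-\tfrac m2\ln N+\tfrac12(\gamma+\delta_{N,m}),
\]
and $0\le\delta_{N,m}\le4\gamma^2$. Inserting \eqref{eq:zeta} into \eqref{eq:main} yields \eqref{eq:centered}.

\section{Proof of Proposition \ref{prop:sharp}}\label{app:sharp}

For $N=m$, the identity \eqref{eq:radial} still holds and $\Psi$ is constant. Taking $V$ Gaussian with large variance gives $\delta^\star_{m,m}=\infty$.

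Now let $m\to\infty$ with $\gamma\to\gamma_0$. The limit of $\delta_{N,m}$ follows from $\psi(y)=\ln y+o(1)$. Let $\phi(y)=e^y/(1+e^y)$. Then
\[
 \ell_1=\phi(V_1+A),\qquad A=\ln\Big(U_1^\top\Big(\sum_{j\ge2}e^{V_j}U_j^{\otimes2}\Big)^{-1}U_1\Big).
\]
The variable $A$ is independent of $V_1$, and it is $1$-Lipschitz in $(V_j)_{j\ge2}$ for the supremum norm.

Call a sequence of centered variables $V$ \emph{$c$-regular} if $m\E V^2\to c$ and $\E V^4=O(m^{-2})$. For such a sequence, $\E\max_j|V_j|\le(N\E V^4)^{1/4}\to0$. The variable $V^0-\E V^0$ is $2$-regular, as its cumulants of order $k\ge2$ are $\psi^{(k-1)}(m/2)$. For this variable, Appendix \ref{app:main} shows that $V_1+A=\ln(s/t)$, which tends to $\phi^{-1}(\gamma_0)$ in $L^1$. By the Lipschitz property,
\begin{equation}\label{eq:A}
 A\to\phi^{-1}(\gamma_0)\quad\text{in }L^1
\end{equation}
for every regular sequence. The convergence is uniform in $\lambda\in[0,1]$ for the variables $A_\lambda$ associated with $\lambda V$.

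\paragraph{Lower bound.}
For $c$-regular $V$, a Taylor expansion gives
\[
 \frac{\d}{\d\lambda}\Psi(\lambda V)=\frac N2\E[V_1\phi(\lambda V_1+A_\lambda)]
 =\frac N2\Big(\lambda\,\E V^2\,\E\phi'(A_\lambda)+O(m^{-3/2})\Big)\to\frac{\lambda c(1-\gamma_0)}2 .
\]
Hence $\Psi(V)-\Psi(0)\to c(1-\gamma_0)/4$. Let $\widetilde V\sim\mathcal N(0,v)$ with $v=2/(m(1-\gamma))$. Stirling's formula gives $h(V^0)=\frac12\ln(4\pi e/m)+o(1)$. Therefore
\[
 F(\widetilde V)-F(V^0)\to\frac12\ln\frac1{1-\gamma_0}-\frac12+\frac{1-\gamma_0}2,
\]
which is the claimed limit. By \eqref{eq:radial}, the left-hand side is at most $\delta^\star_{N,m}$.

\paragraph{Upper bound.}
We apply Lemma \ref{lem:tangent} to this Gaussian $\widetilde V$. The function $g(y)=\frac N2(\E\phi(y+A)-\gamma)$ is smooth, bounded and increasing, and $\E g(\widetilde V)=0$. The Gaussian covariance identity gives \eqref{eq:stein} with
\[
 \tau=v\int_0^1\E\big[g'(r\widetilde V_1+\sqrt{1-r^2}\,\widetilde V_0)\,\big|\,\widetilde V_1\big]\d r,
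\]
where $\widetilde V_0$ is an independent copy. The identity holds for bounded Lipschitz $k$ and extends by truncation. Let $\chi(y)=y-1-\ln y$. Jensen's inequality gives
\[
 \E\chi(\tau)\le\E\chi\big(vg'(\widetilde V_1)\big)\le\E\chi\Big(\frac{\phi'(\widetilde V_1+A)}{\gamma(1-\gamma)}\Big).
\]
The last term tends to $0$ by \eqref{eq:A}, because $\phi'$ and $\ln\phi'$ are Lipschitz. Lemmas \ref{lem:rearr} and \ref{lem:tangent} and \eqref{eq:radial} now give $\delta^\star_{N,m}\le F(\widetilde V)-F(V^0)+o(1)$.

\section{Proof of Proposition \ref{prop:tighter}}\label{app:tighter}

For (i), we may assume $\Sigma=I_m$. The matrix $M=S_N/N-I_m$ is centered, with $\E\trace M^2=(\E\|X\|^4-m)/N$ and $\E\trace M^3=O(N^{-2})$. Apply $\ln(1+y)\le y-y^2/2+y^3/3$ to its eigenvalues. The claim follows from $b_{N,m}=m(m+1)/(4N)+O(N^{-2})$ and $\delta_{N,m}=O(N^{-2})$.

For (ii), we may assume $W^\top\Sigma_\mathrm{obs}W=I_m$. Then $h(W^\top Y|\theta)=\frac m2\E\ln(2\pi e\rho)$, which gives the first identity. Moreover $X=\sqrt\rho\,Z$, with $Z$ standard Gaussian and independent of $\rho$. For $N=m+1$, the Cauchy--Binet formula gives
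\[
 |S_N|=\Big|\sum_iZ_i^{\otimes2}\Big|\,\Big(\prod_i\rho_i\Big)\sum_i\frac{w_i}{\rho_i},
\]
where the weights $w_i\ge0$ sum to one and depend only on the $Z_j$. By Jensen's inequality, $\E\ln\sum_iw_i/\rho_i\le\ln\E\rho^{-1}$. We conclude with the Gaussian equality case and $\delta_{m+1,m}\le\ln(m+1)+1$.

\section{Proof of Proposition \ref{prop:pool}}\label{app:pool}

Let $L=\ln K$, $u=L/(2N(K-1))\le\frac12$ and $\Sigma_\mathrm{obs}=I_K$. Let $G(\theta)$ have independent coordinates. The first is $\mathcal N(0,(K-1)/L^2)$. Each of the others equals $\pm u^{-1/2}$ with probability $u/2$ each, and $0$ otherwise. For $j\ge2$, the variable $Y_j$ has variance $2$ and Fisher information at most $1$. Hence $\Delta_1\le\frac12\ln2$ and $\EIG(e_j)\le\frac12\ln2$, whereas $\EIG(e_1)=(\frac12-o(1))\ln K$.

With probability at least $1-e^{-L/2}$, one of the $N(K-1)$ pairs of draws of the coordinates $j\ge2$ has exactly one nonzero member. The corresponding diagonal entry of \eqref{eq:dvzest} is then at least $1+(K-1)/L$. By Markov's inequality, the first diagonal entry reaches this value with probability at most $1/L$. Thus $\P(\widehat W=e_1)\le e^{-L/2}+1/L$, which proves the claim.

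\section{Proof of Theorem \ref{th:design}}\label{app:design}

For independent copies $\xi_i$ of a square integrable vector $\xi\in\R^k$, the Cauchy--Binet formula gives Wilks' identity \cite{vaart}
\[
 \E\Big|\sum_{i=1}^N\xi_i^{\otimes2}\Big|=N(N-1)\cdots(N-k+1)\,|\E\xi^{\otimes2}|.
\]
Taking $\xi=(1,W^\top Y)$ shows that $\E|W^\top\widehat\Sigma_rW|=a\,|W^\top\Sigma_YW|$, where $a=\prod_{j=1}^m\frac{N-j}{N-1}$.

Let $\Lambda(W)$ be the objective in \eqref{eq:rule} minus $\frac12\ln a$. Since the batches are independent, $\E e^{2R(\Lambda(W)-\cSNR(W))}=1$ for each $W$. Bounding a maximum by a sum and using Jensen's inequality, we get
\begin{equation}\label{eq:up}
 \E\max_{W\in\mathcal K}\big(\Lambda(W)-\cSNR(W)\big)\le\frac{\ln K}{2R}.
\end{equation}
Let $W^\star$ maximize the EIG. Applying \eqref{eq:centered} to $W^{\star\top}Y$ and using \eqref{eq:fisher}, we get
\begin{equation}\label{eq:down}
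 \EIG(W^\star)-\E\Lambda(W^\star)\le\frac12\sum_{j=1}^m\Big(\ln\frac{N-j}2-\psi\Big(\frac{N-j}2\Big)\Big)+C\frac{m^2}{N^2}\le\frac m{2N}+C\frac{m^2}{N^2},
\end{equation}
where the last step uses $\ln y-\psi(y)\le\frac1{2y}+\frac1{12y^2}$. We have $\Lambda(\widehat W)\ge\Lambda(W^\star)$ by definition, and $\EIG(\widehat W)\ge\cSNR(\widehat W)-\Delta_m$ by \eqref{eq:dvz} and \eqref{eq:Delta}. Together with \eqref{eq:up} and \eqref{eq:down}, this gives
\[
 \mathcal E\le\frac m{2N}+C\frac{m^2}{N^2}+\frac{\ln K}{2R}.
\]

Since $N\ge m/\sqrt x$, the first two terms are at most $\frac12\sqrt x+Cx$. The conditions $n\ge16m$ and $K\ge2$ imply $N\le n/2$, so that $1/R\le\frac Nn(1+\frac{2N}n)$. Moreover $N\le m/\sqrt x+8m$, which gives $N\ln K/n\le\sqrt x+8x$ and hence $2N/n\le C\min\{1,\sqrt x\}$. The last term is therefore also at most $\frac12\sqrt x+Cx$.

\section{Proof of Proposition \ref{prop:lower}}\label{app:lower}

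We use a standard change of measure. Let the blocks of $G(\theta)$ be independent. One block $J$, chosen uniformly, has law $P_1$, and the others have law $P_0$, with $P_1\ll P_0$. Let $\mathcal L=\d P_1^{\otimes n}/\d P_0^{\otimes n}$ and let $\widehat J$ be the block selected by the rule. Comparing with the model in which all blocks have law $P_0$ gives, for any $s\in(0,1)$,
\begin{equation}\label{eq:test}
 \P(\widehat J=J)\le P_1^{\otimes n}(\mathcal L>K^s)+K^{s-1}.
\end{equation}
It suffices to bound from below the excess regret averaged over $J$.

\paragraph{The term $\sqrt x$.}
Let $t=s\sqrt x/m$, so that $t\le s$ when $n\ge\ln K$. Take $P_0=\mathcal N(0,I_m)$ and $P_1=\mathcal N(0,e^{2t}I_m)$. Then $\Delta_m=0$. If $\Sigma_\mathrm{obs}$ is a small enough multiple of the identity, missing $J$ costs at least $smt=s^2\sqrt x$.

Under $P_1^{\otimes n}$, the variable $\ln\mathcal L$ is distributed as $\frac12(e^{2t}-1)\chi^2_{nm}-nmt$. Its variance is $O(\ln K)$ and its mean is $q(t)s^2\ln K$, where $q(t)=(e^{2t}-1-2t)/(2t^2)$. By Chebyshev's inequality, \eqref{eq:test} tends to $0$ as $K\to\infty$, provided that $sq(t)$ stays below a constant less than $1$.

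For $s=\frac12$ this holds because $q(t)\le q(\frac12)<\frac32$. Hence $\mathcal E\ge\sqrt x/8$ for $K\ge K_0$. If $x\to0$, then $q(t)\to1$ and any fixed $s<1$ is allowed. This proves the second claim of the proposition.

\paragraph{The term $x$.}
The previous bound suffices if $x\le1000$, so assume $x>1000$. Then $m\ge x>1000$, and $u=x/(4m)$ lies in $[1/m,1/4]$. Take $\Sigma_\mathrm{obs}=I_p$, $P_1=\mathcal N(0,I_m)$ and $P_0=(1-u)P_1+u\delta_0$, where $\delta_0$ is the point mass at the origin. Then $\mathcal L\le(1-u)^{-n}\le e^{2un}=\sqrt K$. By \eqref{eq:test}, the rule misses $J$ with probability at least $9/10$ when $K\ge100$.

A noisy block with signal law $P_0$ has covariance $(2-u)I_m$. By convexity, its Fisher information matrix is at most $\frac{1+u}2I_m$. Hence $\alpha_i\le1+u/2$ and $\Delta_m\le mu/4$. Conditioning on the mixture component shows that the EIG of such a block is at most $(1-u)\frac m2\ln2+u\ln(e/u)$, while that of block $J$ equals $\frac m2\ln2$. Since $\ln(e/u)\le\ln(em)\le m/100$, missing $J$ costs at least $mu/3$. We conclude that
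\[
 \mathcal E\ge\frac9{10}\cdot\frac{mu}3-\frac{mu}4=\frac x{80}.
\]

\begin{thebibliography}{99}\small
\bibitem{ahmed} N. A. Ahmed and D. V. Gokhale, \emph{Entropy expressions and their estimators for multivariate distributions}, IEEE Trans. Inform. Theory, 35 (1989).
\bibitem{bahadur} R. R. Bahadur and L. J. Savage, \emph{The nonexistence of certain statistical procedures in nonparametric problems}, Ann. Math. Statist., 27 (1956).
\bibitem{beckner} W. Beckner, \emph{Sharp Sobolev inequalities on the sphere and the Moser--Trudinger inequality}, Ann. of Math., 138 (1993).
\bibitem{cai} T. T. Cai, T. Liang and H. H. Zhou, \emph{Law of log determinant of sample covariance matrix and optimal estimation of differential entropy for high-dimensional Gaussian distributions}, J. Multivariate Anal., 137 (2015).
\bibitem{calvez} V. Calvez and J. A. Carrillo, \emph{Refined asymptotics for the subcritical Keller--Segel system and related functional inequalities}, Proc. Amer. Math. Soc., 140 (2012).
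\bibitem{carlenloss} E. Carlen and M. Loss, \emph{Competing symmetries, the logarithmic HLS inequality and Onofri's inequality on $S^n$}, Geom. Funct. Anal., 2 (1992).
\bibitem{catoni} O. Catoni, \emph{Challenging the empirical mean and empirical variance: a deviation study}, Ann. Inst. Henri Poincar\'e Probab. Stat., 48 (2012).
\bibitem{chen} T. Chen, \emph{On some determinant and matrix inequalities with a geometrical flavour}, Trans. Amer. Math. Soc., 370 (2018).
\bibitem{cover} T. M. Cover and J. A. Thomas, \emph{Elements of Information Theory}, 2nd ed., Wiley, 2006.
\bibitem{cui} T. Cui, K. Koval, R. Herzog and R. Scheichl, \emph{Subspace accelerated measure transport methods for fast and scalable sequential experimental design}, preprint, 2025.
\bibitem{destefano} J. DeStefano and E. Learned-Miller, \emph{A probabilistic upper bound on differential entropy}, arXiv:cs/0504091, 2005.
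\bibitem{dvz} M. Doumbouya, A. Vidard and O. Zahm, \emph{Certified Bayesian optimal experimental design: from Expected Information Gain to Signal-to-Noise Ratio}, arXiv:2609.32282, 2026.
\bibitem{foster} A. Foster, M. Jankowiak, E. Bingham, P. Horsfall, Y. W. Teh, T. Rainforth and N. Goodman, \emph{Variational Bayesian optimal experimental design}, NeurIPS, 2019.
\bibitem{gressman} P. T. Gressman, \emph{On multilinear determinant functionals}, Proc. Amer. Math. Soc., 139 (2011).
\bibitem{huan} X. Huan, J. Jagalur and Y. Marzouk, \emph{Optimal experimental design: formulations and computations}, Acta Numer., 33 (2024).
\bibitem{lindley} D. V. Lindley, \emph{On a measure of the information provided by an experiment}, Ann. Math. Statist., 27 (1956).
\bibitem{maio} S. Maio, A. Alexanderian, K. Koval and R. Nicholson, \emph{Multi-type sensor placement for PDE-based Bayesian inverse problems}, arXiv:2607.08074, 2026.
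\bibitem{mccann} R. J. McCann, \emph{A convexity principle for interacting gases}, Adv. Math., 128 (1997).
\bibitem{muirhead} R. J. Muirhead, \emph{Aspects of Multivariate Statistical Theory}, Wiley, 1982.
\bibitem{pp} G. Paouris and P. Pivovarov, \emph{Randomized isoperimetric inequalities}, in Convexity and Concentration, Springer, 2017; arXiv:1607.00519.
\bibitem{sv} N. Srivastava and R. Vershynin, \emph{Covariance estimation for distributions with $2+\varepsilon$ moments}, Ann. Probab., 41 (2013).
\bibitem{vaart} H. R. van der Vaart, \emph{A note on Wilks' internal scatter}, Ann. Math. Statist., 36 (1965).
\bibitem{valdimarsson} S. I. Valdimarsson, \emph{A multilinear generalisation of the Hilbert transform and fractional integration}, Rev. Mat. Iberoam., 28 (2012).
\end{thebibliography}

\end{document}
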